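\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{mainthm}{Theorem}
\newtheorem{mainproblem}{Problem}
\newtheorem{maindefn}{Definition}
\newtheorem{claim}{Claim}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\conv}{\operatorname{\mathsf{conv}}}
\newcommand{\aff}{\operatorname{\mathsf{aff}}}
\newcommand{\range}{\operatorname{\mathsf{range}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pdet}{\operatorname{pdet}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Streaming Ellipsoidal Rounding via Running Means and Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

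\begin{abstract}
We give a short proof of the theorem of Makarychev, Manoj, and Ovsiankin that a general convex polytope in $\R^d$ can be rounded in one pass, with $O(d^2)$ memory, to within a factor $O(\min(\kappa,d\log\kappa))$. Here $\kappa$ is the ratio of the circumradius to the radius of a given inner ball. Our algorithm applies the textbook recurrence for a mean and a covariance matrix to every point that escapes the current ellipsoid. The analysis consists of two scalar inequalities and a comparison of a determinant with a trace. It gives the slightly better factor $O(d\log(1+\kappa/d))$.

The same rule recovers their results on fully online rounding, integer inputs, and coresets. We also shorten and sharpen their lower bound, showing that our factor is optimal for monotone algorithms up to a constant.
\end{abstract}

\section{Introduction}

Suppose points $z_1,\dots,z_n\in\R^d$ are revealed in order, and $n$ is not announced. Write $Z_t=\conv\{z_1,\dots,z_t\}$ and $Z=Z_n$. We want to summarize $Z$, which need not have any symmetry, without storing the stream. Two kinds of summary are of interest.

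\paragraph{Ellipsoidal roundings.} John's theorem \cite{Joh48} places every convex body between an ellipsoid and a concentric copy that is $d$ times smaller. The first problem asks for such a pair in one pass.

\begin{mainproblem}[Streaming ellipsoidal rounding]\label{prob:round}
After reading $z_t$, report a center $c_t$, an origin-centered ellipsoid $\cE_t$, and a number $\alpha_t\in(0,1]$ such that $Z_t\subseteq c_t+\cE_t$. The last report must satisfy
\[
c_n+\alpha_n\cE_n\subseteq Z\subseteq c_n+\cE_n .
\]
The quantity to be minimized is the approximation factor $1/\alpha_n$.
\end{mainproblem}

\paragraph{Convex hull approximation.} The second problem asks for a summary made of input points. For a set of indices $S$, put $Z|_S=\conv\{z_i:i\in S\}$.

\begin{mainproblem}[Streaming convex hull approximation]\label{prob:core}
On reading $z_t$, decide irrevocably whether to select it. The set $S_t$ of indices selected so far (the coreset) should be small, and should come with $c_t$ and $\alpha_t$ such that
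\[
Z|_{S_t}\subseteq Z_t\subseteq c_t+\frac1{\alpha_t}\,(Z|_{S_t}-c_t).
\]
\end{mainproblem}

Makarychev, Manoj, and Ovsiankin \cite{MMO24} solved both problems nearly optimally. Their update rule depends on a parameter defined by a transcendental equation. Its verification goes through a reduction to the plane, two tangency computations, a count of the intersection points of two conics, and a separate section of analytic inequalities. We show that a different rule needs none of these steps.

\subsection{Our contributions}

\subsubsection{Algorithmic results}

\paragraph{Notation.} Let $B_2^d$ be the Euclidean unit ball. For a compact convex set $K$, let $R(K)$ be its circumradius and $r(K)$ its inradius, measured inside the affine hull $\aff K$. Logarithms are natural. Runtimes count exact arithmetic operations and square roots.

The main theorem is the following form of \cite[Theorem 1]{MMO24}.

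\begin{mainthm}\label{thm:main}
Suppose we are given $c_0$ and $r_0>0$ with $c_0+r_0B_2^d\subseteq Z$, and let $\kappa=R(Z)/r_0$. Then Algorithm~\ref{alg:main}, which does not know $\kappa$, solves Problem~\ref{prob:round} with
\[
1/\alpha_n=O\bigl(d\log(1+\kappa/d)\bigr).
\]
It is deterministic and monotone (Definition~\ref{def:mono}), takes $O(d^2)$ time per point, and stores $O(d^2)$ numbers.
\end{mainthm}

Since $d\log(1+\kappa/d)\le\min(\kappa,\,d\log(1+\kappa))$, this contains the bound $O(\min(\kappa,d\log\kappa))$ of \cite{MMO24}. (As $1/\alpha_n\ge1$, that bound is understood to be at least a constant when $\kappa$ is close to $1$.) The total runtime is $O(nd^2)$ in place of $\widetilde O(nd^2)$.

The next three results imply Theorems 2, 3, and 4 of \cite{MMO24}, and need no initial ball. Let $d_t=\dim Z_t$, and let $\kappa_t$ be the maximum of $R(Z_t)/r(Z_{t'})$ over all $t'\le t$ with $d_{t'}\ge1$. The bounds are stated for $d_t\ge1$; while $Z_t$ is a single point, the algorithm represents it exactly.

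\begin{mainthm}\label{thm:online}
Algorithm~\ref{alg:online} guarantees $c_t+\alpha_t\cE_t\subseteq Z_t\subseteq c_t+\cE_t$ at every time $t$, with
\[
1/\alpha_t\le1+16\,d_t\log(4\kappa_t).
\]
It takes $O(d^2)$ time per point and stores $O(d^2)$ numbers.
\end{mainthm}

The corresponding bound in \cite{MMO24} is $O(d_t\log(d_t\kappa_t))$.

\begin{mainthm}\label{thm:int}
If all points lie in $\{-N,\dots,N\}^d$, then Algorithm~\ref{alg:online} also satisfies
\[
1/\alpha_t\le1+16\,d_t\log(8N\sqrt d).
\]
\end{mainthm}

\begin{mainthm}\label{thm:core}
The points selected by Algorithm~\ref{alg:online} solve Problem~\ref{prob:core} at every time $t$, and $|S_t|=1/\alpha_t$. Thus the bounds of Theorems~\ref{thm:online} and~\ref{thm:int} apply to both the size and the approximation factor of the coreset.
\end{mainthm}

\subsubsection{Approximability lower bound}

No monotone algorithm improves on Theorem~\ref{thm:main} by more than a constant.

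\begin{mainthm}\label{thm:lower}
Let $d\ge2$ and $R\ge2$. For every deterministic monotone algorithm started from $c_0=0$, $\cE_0=B_2^d$, $\alpha_0=1$, there is a stream with $B_2^d\subseteq Z\subseteq RB_2^d$ on which
\[
1/\alpha_n\ge\frac d7\log\Bigl(1+\frac R{2d}\Bigr).
\]
\end{mainthm}

For $R\ge d$ this implies the bound $\Omega(d\log R/\log d)$ of \cite[Theorem 5]{MMO24}. For $R\ge d^2$ it removes the $\log d$ from the denominator.

\subsection{Related work and open questions}

\paragraph{Streaming asymmetric roundings.} The closest work is \cite{MMO24}. The accounts in the theses \cite{Man25,Ovs26} are organized around the same argument, and we know of no other proof. We take from \cite{MMO24} the notion of monotonicity, the plan of charging the approximation factor to volume growth, the use of plain balls while the aspect ratio is small, and the lower bound adversary. We do not use any of its lemmas.

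\paragraph{Streaming symmetric roundings.} Centrally symmetric polytopes were treated in \cite{MMO22} and by Woodruff and Yasuda \cite{WY22}. The latter keep a point when its online leverage score is large. They count the kept points with a determinant potential, following Cohen, Musco, and Pachocki \cite{CMP20}, and they use pseudodeterminants for integer inputs. Our counting argument is theirs. The obstacle to using it for general polytopes, as identified in \cite[Section 1.2]{MMO24}, is that it gives no rule for moving the center. Our observation is that the running mean is such a rule, and that the resulting update is monotone.

\paragraph{Offline roundings.} Rounding a polytope by the mean and covariance of a distribution on its vertices is classical. It underlies Khachiyan's algorithm \cite{Kha96}, and adding points with equal weights goes back to Wynn's method for optimal design \cite{Wyn70}. Nesterov's algorithm \cite{Nes08} also makes a rank-one update with a shift of center, staying inside the convex hull of the old ellipsoid and a new point. Support functions are a standard way to check such inclusions; see \cite[Lemma 2.4]{XF26} for a recent example.

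\paragraph{Open questions.} Theorem~\ref{thm:lower} says nothing about non-monotone algorithms that store $O(d^2)$ numbers. We also do not study the precision that our algorithms need.

\section{Summary of Techniques}

\subsection{Monotone algorithms}

Write $\cI_t=c_t+\alpha_t\cE_t$ and $\cO_t=c_t+\cE_t$ for the inner and outer ellipsoids.

\begin{maindefn}[Monotone algorithm \cite{MMO24}]\label{def:mono}
A step that reads $z$ and replaces $(\cI,\cO)$ by $(\cI',\cO')$ is monotone if
\[
\cI'\subseteq\conv(\cI\cup\{z\})\qquad\text{and}\qquad\cO\cup\{z\}\subseteq\cO'.
\]
An algorithm is monotone if all of its steps are.
\end{maindefn}

By induction on $t$, a monotone algorithm satisfies
\begin{equation}\label{eq:induct}
\cI_t\subseteq\conv(\cI_0\cup Z_t)\qquad\text{and}\qquad Z_t\subseteq\cO_t .
\end{equation}
So it solves Problem~\ref{prob:round} whenever $\cI_0\subseteq Z$.

\subsection{Rounding and coresets (Theorems \ref{thm:main}--\ref{thm:core})}

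This subsection explains where the update rule comes from; the proofs do not depend on it. If $m+1$ real numbers have mean $\mu$ and standard deviation $\sigma$, then their maximum lies between $\mu+\sigma/\sqrt m$ and $\mu+\sigma\sqrt m$ \cite{Sam68,WS79}. Apply this in every direction to $m+1$ points with mean $c$ and covariance matrix $\Sigma$, and put $P=\Sigma/m$. It says that their convex hull lies between $c+P^{1/2}B_2^d$ and $c+mP^{1/2}B_2^d$.

When a point is added, $c$ and $P$ change by Welford's recurrence \cite{Wel62}, and the approximation factor goes up by exactly one. We therefore add a point only if it lies outside the outer ellipsoid. Each such point multiplies the determinant of the scatter matrix $(m+1)\Sigma$ by at least $4/3$, but increases its trace by at most $4R(Z)^2$. The determinant thus grows exponentially in the number of added points, while it is bounded by a polynomial of degree $d$ in that number. Hence few points are added, and these points form the coreset.

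\subsection{Lower bound (Theorem \ref{thm:lower})}

The adversary of \cite{MMO24} presents points on the boundary of the doubled outer ellipsoid. We use the same geometric constraints on the algorithm's response as that paper does, with two changes. Averaging support functions over pairs of directions replaces Steiner symmetrization. Tracking the volume of the inner ellipsoid removes the need for an initial simplex. The resulting estimate has no cases.

\section{Preliminaries}

\subsection{Geometry}

The support function of a compact convex set $K$ is $u\mapsto\max_{x\in K}\ip{x,u}$. Inclusion of such sets is equivalent to pointwise inequality of their support functions. Taking the convex hull of a union corresponds to taking the maximum.

For a positive semidefinite matrix $P$, let $E(P)=P^{1/2}B_2^d$. Its support function is $\sqrt{u^\top Pu}$. If $P$ is invertible, then $E(P)=\{v:v^\top P^{-1}v\le1\}$; otherwise the same description holds inside $\range P$.

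A \emph{state} is a triple $(c,P,m)$ with $c\in\R^d$, $P\succeq0$, and $m\ge1$ real. It stands for
\[
\cI=c+E(P),\qquad\cO=c+mE(P),
\]
that is, for the report $\cE=mE(P)$ and $\alpha=1/m$.

\subsection{Algebra}

For a positive definite $d\times d$ matrix $W$ we use the AM--GM inequality $\det W\le(\tr W/d)^d$ and the rank-one formulas
\begin{equation}\label{eq:rankone}
\det(W+ww^\top)=(1+w^\top W^{-1}w)\det W,\qquad
(W+ww^\top)^{-1}=W^{-1}-\frac{W^{-1}ww^\top W^{-1}}{1+w^\top W^{-1}w}.
\end{equation}
We also use that, for $x,Q>0$,
\begin{equation}\label{eq:solve}
(4/3)^x\le1+Qx\quad\Longrightarrow\quad x\le8\log(8Q).
\end{equation}
Indeed, $4/3>e^{1/4}$, so $Qx\ge e^{x/4}-1\ge e^{x/8}(e^{x/8}-1)\ge e^{x/8}\,x/8$.

\section{Streaming Ellipsoidal Rounding}

Sections~\ref{sec:update} and~\ref{sec:general} prove Theorem~\ref{thm:main}. Nothing after them is needed for it.

\subsection{The update rule}\label{sec:update}

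To \emph{update} the state $(c,P,m)$ with a point $z$, put $v=z-c$ and pass to
\begin{equation}\label{eq:update}
c'=c+\frac v{m+2},\qquad P'=\frac m{m+2}\,P+\frac{vv^\top}{(m+2)^2},\qquad m'=m+1 .
\end{equation}

\begin{claim}\label{claim:mono}
The update \eqref{eq:update} is a monotone step, for every state and every $z$.
\end{claim}

\begin{proof}
Translate so that $c=0$. Fix $u\in\R^d$ and let
\[
y=\ip{c',u},\qquad s=\sqrt{u^\top Pu},\qquad s'=\sqrt{u^\top P'u}=\sqrt{\tfrac m{m+2}s^2+y^2}.
\]
Since $\ip{z,u}=(m+2)y$, the two inclusions of Definition~\ref{def:mono} amount to
\[
y+s'\le\max\{s,(m+2)y\}\qquad\text{and}\qquad\max\{ms,(m+2)y\}\le y+(m+1)s'.
\]
For the first, call its right side $h$. Then $h\ge s\ge0$ and $y\le h/(m+2)$. So $h-y\ge0$, and
\[
(h-y)^2=h(h-2y)+y^2\ge\tfrac m{m+2}h^2+y^2\ge s'^2 .
\]
For the second, $y\le s'$ gives $(m+2)y\le y+(m+1)s'$, and Cauchy--Schwarz gives
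\[
ms-y\le\sqrt{m(m+2)+1}\cdot\sqrt{\tfrac m{m+2}s^2+y^2}=(m+1)s'.\qedhere
\]
\end{proof}

We measure progress by the matrix $W=m(m+1)P$.

\begin{claim}\label{claim:growth}
An update increases $\tr W$ by at most $\|v\|^2$. If $P$ is invertible and $z\notin\cO$, it multiplies $\det W$ by at least $4/3$.
\end{claim}

\begin{proof}
Multiplying the formula for $P'$ by $(m+1)(m+2)$ gives
\begin{equation}\label{eq:W}
W'=W+\tfrac{m+1}{m+2}\,vv^\top,
\end{equation}
which proves the first statement. If $z\notin\cO$, then $v^\top P^{-1}v>m^2$, so by \eqref{eq:rankone}
\[
\frac{\det W'}{\det W}=1+\frac{v^\top P^{-1}v}{m(m+2)}>1+\frac m{m+2}\ge\frac43.\qedhere
\]
\end{proof}

\subsection{General algorithm}\label{sec:general}

The algorithm inflates the initial ball as long as a factor of $d$ suffices. After that, it updates with every point that is not yet covered.

\begin{algorithm}[H]
\caption{Rounding from an initial ball}\label{alg:main}
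\begin{algorithmic}[1]
\State $(c,P,m)\gets(c_0,\,r_0^2I,\,1)$
\For{$t=1,\dots,n$}
  \State $\rho\gets\sqrt{(z_t-c)^\top P^{-1}(z_t-c)}$
  \State $m\gets\max\{m,\min\{\rho,d\}\}$\label{line:inflate}
  \If{$\rho>m$} update $(c,P,m)$ with $z_t$ by \eqref{eq:update}\EndIf
  \State Report $c_t=c$, $\cE_t=mE(P)$, $\alpha_t=1/m$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Correctness.} Line~\ref{line:inflate} keeps $\cI$ and can only enlarge $\cO$. After it, either $z_t\in\cO$ or we make an update. By Claim~\ref{claim:mono} the algorithm is monotone, and by \eqref{eq:induct} it solves Problem~\ref{prob:round}. In particular $c\in Z$ at all times, so $\|z_t-c\|\le2R$, where $R=R(Z)$.

\textbf{Approximation guarantee.} Let $k$ be the number of updates and let $q=2\kappa/d$. Up to the first update we have $m\le d$ and $\rho\le2\kappa$. So if $k=0$, then $1/\alpha_n\le d\min\{1,q\}$.

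Suppose $k\ge1$. The first update is made with $m=d<\rho\le2\kappa$, so $q>1$. Line~\ref{line:inflate} has no effect afterwards, so $1/\alpha_n=d+k$. Just before the first update, $W=\lambda I$ with $\lambda=d(d+1)r_0^2$. By Claim~\ref{claim:growth} and AM--GM, the final $W$ satisfies
\[
(4/3)^{k/d}\,\lambda\le(\det W)^{1/d}\le\frac{\tr W}d\le\lambda+4R^2\,\frac kd .
\]
Since $4R^2/\lambda\le q^2$, \eqref{eq:solve} gives $k/d\le8\log(8q^2)$. In both cases, $1/\alpha_n=O(d\log(1+q))=O(d\log(1+\kappa/d))$.

\textbf{Memory and runtime.} We store $c$, $m$, $P$, and $P^{-1}$. An update rescales $P$ and adds a rank-one matrix, so by \eqref{eq:rankone} each point takes $O(d^2)$ operations.
\end{proof}

\subsection{Fully-online algorithm}

Claim~\ref{claim:mono} allows $P$ to be singular. We can therefore start from a single point, and the same rule handles the steps at which the dimension grows.

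\begin{algorithm}[H]
\caption{Fully online rounding and coreset}\label{alg:online}
\begin{algorithmic}[1]
\State $(c,P,m)\gets(z_1,0,1)$; select $z_1$
\For{$t=1,\dots,n$}
  \If{$z_t\notin c+mE(P)$} select $z_t$ and update $(c,P,m)$ with it by \eqref{eq:update}\EndIf
  \State Report $c_t=c$, $\cE_t=mE(P)$, $\alpha_t=1/m$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $S_t$ be the set of indices selected up to time $t$. By Claim~\ref{claim:mono} and induction, the state $(c_t,P_t,m_t)$ satisfies
\begin{equation}\label{eq:sandwich}
c_t+E(P_t)\subseteq Z|_{S_t}\subseteq Z_t\subseteq c_t+m_tE(P_t),\qquad m_t=|S_t|.
\end{equation}
In particular, $\aff Z_t=c_t+\range P_t$. Following \cite{MMO24}, call a step $j\ge2$ \emph{irregular} if the distance $\eta_j$ from $z_j$ to $\aff Z_{j-1}$ is positive. There are exactly $d_t$ irregular steps up to time $t$, and each makes an update. Let $\delta_t$ be the geometric mean of their distances $\eta_j$.

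\begin{claim}\label{claim:count}
If $d_t\ge1$, then $m_t\le1+16\,d_t\log(8R(Z_t)/\delta_t)$.
\end{claim}

\begin{proof}
Let $\pdet W$ be the product of the nonzero eigenvalues of $W$; initially it is the empty product $1$. An update at a regular step multiplies it by at least $4/3$, by Claim~\ref{claim:growth} applied inside $\range W$.

At an irregular step $j$, extend an orthonormal basis of $\range W$ by one vector to an orthonormal basis of $\range W'$. Let $A$ be the matrix of $W$ in the old basis, and let $(a,b)$, with $b\in\R$, be the coordinates of $\sqrt{(m+1)/(m+2)}\,v$ in the new one. By \eqref{eq:W}, the matrix of $W'$ is
\begin{equation}\label{eq:block}
A'=\begin{pmatrix}A+aa^\top&ba\\ba^\top&b^2\end{pmatrix}.
\end{equation}
Taking the Schur complement of the last entry gives $\det A'=b^2\det A$. Here $b^2=\frac{m+1}{m+2}\eta_j^2\ge\frac43\cdot\frac12\eta_j^2$.

Let $k=m_t-1$ be the number of updates. Each has $\|v\|\le2R(Z_t)$, so
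\[
(4/3)^{k/d_t}\cdot\frac{\delta_t^2}2\le(\pdet W)^{1/d_t}\le\frac{\tr W}{d_t}\le4R(Z_t)^2\,\frac k{d_t}.
\]
Now apply \eqref{eq:solve} with $x=k/d_t$ and $Q=8R(Z_t)^2/\delta_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The inclusions are part of \eqref{eq:sandwich}. At an irregular step $j$, the polytope $Z_j$ lies in a slab of width $\eta_j$ within $\aff Z_j$, so $\eta_j\ge2r(Z_j)$. Hence $R(Z_t)/\delta_t\le\kappa_t/2$, and Claim~\ref{claim:count} gives the bound.

Along with the state, we store an orthonormal basis of $\range W$ and the inverse $G=A^{-1}$ of $W$ in that basis. The membership test then takes $O(d^2)$ time, and so does a regular update, by \eqref{eq:rankone}. An irregular update takes one Gram--Schmidt step and replaces $G$ by the inverse of \eqref{eq:block}, namely
\[
\begin{pmatrix}G&-Ga/b\\-a^\top G/b&(1+a^\top Ga)/b^2\end{pmatrix}.
\]
This also takes $O(d^2)$ time.
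\end{proof}

\subsection{Aspect ratio-independent bounds}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Consider the integer vectors $z_j-z_1$ for the irregular steps $j\le t$. Gram--Schmidt turns them into orthogonal vectors of lengths $\eta_j$. So $\prod_j\eta_j^2$ is their Gram determinant, which is a positive integer, and $\delta_t\ge1$. Also $R(Z_t)\le N\sqrt d$. Claim~\ref{claim:count} finishes the proof.
\end{proof}

\section{Forming Small Coresets (Proof of Theorem \ref{thm:core})}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By \eqref{eq:sandwich}, we have $|S_t|=m_t=1/\alpha_t$ and
\[
Z|_{S_t}\subseteq Z_t\subseteq c_t+m_tE(P_t)\subseteq c_t+m_t\,(Z|_{S_t}-c_t).
\]
Selected points are output on arrival and never read again, so the working memory remains $O(d^2)$ numbers.
\end{proof}

\section{Lower Bound}

\subsection{Analysis of one step}

\begin{claim}\label{claim:step}
Let $d\ge2$. Consider a monotone step on a point $z$ from a full-dimensional rounding with outer ellipsoid $c+\cE$. Let $\Delta$ be the change in the approximation factor.
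\begin{enumerate}
\item We always have $\Delta\ge0$.
\item If $z$ is on the boundary of $c+2\cE$, then $\Delta\ge1/14$, and the volume of the inner ellipsoid is multiplied by at most $e^{6\Delta}$.
\end{enumerate}
\end{claim}

\begin{proof}
After an affine map, the old state is $(0,I,m)$ and $z$ is a nonnegative multiple of the first basis vector $e_1$. Let the new state be $(c',P',m')$, so that $\Delta=m'-m$, and put $h(u)=\sqrt{u^\top P'u}$. Monotonicity says that for all $u$,
\begin{align}
\ip{c',u}+h(u)&\le\max\{\|u\|,\ip{z,u}\},\label{eq:in}\\
\ip{c',u}+m'h(u)&\ge\max\{m\|u\|,\ip{z,u}\}.\label{eq:out}
\end{align}
For $i\ge2$, averaging each of these over $u=\pm e_i$ gives $m/m'\le h(e_i)\le1$. This proves the first part. By Hadamard's inequality, it also shows that the inner volume is multiplied by $\sqrt{\det P'}\le\prod_ih(e_i)\le a$, where $a=h(e_1)$.

Now let $z=2me_1$. Averaging \eqref{eq:out} over $u=\pm e_1$ gives
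\begin{equation}\label{eq:alow}
a\ge\frac{3m}{2m'}\ge\frac32(1-\Delta).
\end{equation}
Next, average \eqref{eq:in} over $u_\pm=e_1\pm2me_2$. The triangle inequality gives $h(u_+)+h(u_-)\ge h(u_+-u_-)=4m\,h(e_2)$, so
\[
\ip{c',e_1}+2m\,h(e_2)\le\sqrt{4m^2+1}\le2m+\tfrac14 .
\]
Together with \eqref{eq:in} at $u=-e_1$, this yields
\begin{equation}\label{eq:ahigh}
a-1\le\ip{c',e_1}\le2m\Bigl(1-\frac m{m'}\Bigr)+\frac14\le2\Delta+\frac14 .
\end{equation}
Comparing \eqref{eq:alow} with \eqref{eq:ahigh} gives $\frac14\le\frac72\Delta$. Hence $\Delta\ge1/14$ and $a\le1+\frac{11}2\Delta\le e^{6\Delta}$.
\end{proof}

\subsection{Lower bound adversary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $m_t=1/\alpha_t$ and $T=\frac d7\log(1+\frac R{2d})$. As long as $m_t<T$, the adversary presents a point of $RB_2^d$ on the boundary of $c_t+2\cE_t$. We check that such a point exists.

By \eqref{eq:induct}, $c_t\in RB_2^d$. So if the ball $RB_2^d$ missed the boundary of $c_t+2\cE_t$, it would lie inside this ellipsoid. By Claim~\ref{claim:step}, the volume of $\cI_t$ is at most $e^{6m_t}$ times that of $B_2^d$. Comparing volumes would give $R^d\le(2m_t)^de^{6m_t}$. With $x=m_t/d$, this reads
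\[
\frac R{2d}\le xe^{6x}\le(e^x-1)e^{6x}\le e^{7x}-1,
\]
which contradicts $m_t<T$.

Each presented point raises $m_t$ by at least $1/14$, so $m_t\ge T$ after finitely many points. The adversary finishes with the vertices of any polytope between $B_2^d$ and $2B_2^d$. This ensures $B_2^d\subseteq Z\subseteq RB_2^d$, and by the first part of Claim~\ref{claim:step} it does not lower the approximation factor.
\end{proof}

\end{document}
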